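\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bn}[1]{\|#1\|_{\mathrm{b}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\textbf{A Short Proof of the Spectral Guarantee for Joint Community Detection and Orthogonal Group Synchronization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Khoo and Zhao showed that a spectral algorithm recovers two hidden communities exactly, and the orthogonal transforms attached to their nodes stably, down to logarithmic average degree. Their proof is a leave-one-out analysis. We give a self-contained proof in three short lemmas, using only Markov's inequality, Weyl's inequality and the singular value decomposition. One crude count of walks controls all powers of the noise matrix, and the blockwise eigenvector bound follows by summing a geometric series. We also treat the nearly noiseless regime, which the hypotheses of the original lemmas exclude. There the recovery guarantee remains true as stated, while the eigenvector bound needs a small additional term.
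\end{abstract}

\section{Introduction}

In cryo-electron microscopy and in shape analysis, data points must often be sorted into classes and aligned within each class at the same time. A model for this task was introduced in~\cite{FKZsdp}. Each node of a stochastic block model carries an unknown orthogonal matrix. An edge inside a cluster reveals the relative transform of its endpoints, and an edge between clusters reveals pure noise.

Fan, Khoo and Zhao~\cite{FKZ} proposed to compute the leading eigenvectors of the block matrix of observations and to round them by a blockwise column-pivoted QR factorization (CPQR). Their main result concerns two clusters of equal size and has two parts: a uniform error bound on the blocks of the eigenvectors~\cite[Theorem~5.1]{FKZ}, and the resulting recovery guarantee~\cite[Theorem~5.2]{FKZ}. In this paper we prove both by an elementary argument.

\subsection{Related work and our contributions}

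The proof in~\cite{FKZ} is the only earlier proof of these theorems known to us. Other work on the joint problem, such as~\cite{CCS,WZ}, concerns different algorithms. The proof follows the leave-one-out method of~\cite{AFWZ,ZB} in the block form due to Ling~\cite{Ling}, a method which also underlies recent blockwise bounds for synchronization~\cite{ZL}. It compares the eigenspace of the data with those of $n$ auxiliary matrices and passes through thirteen lemmas. Its inputs include the Davis--Kahan theorem, the matrix Bernstein inequality, a perturbation bound for polar factors, and sharp norm bounds for random matrices based on~\cite{LvHY,FKZsdp}.

We follow another known strategy, which is to expand the eigenvectors in a Neumann series and bound each term by a high moment. This strategy, including the choice of a moment order inversely proportional to the power of the noise, appears in Erd\H{o}s, Knowles, Yau and Yin~\cite[Lemma~7.10]{EKYY}; see also~\cite{JN}. The closest works are those of Eldridge, Belkin and Wang~\cite{EBW} and of Cape, Tang and Priebe~\cite{CTP}. From the latter we take the matrix form of the series and the treatment of its tail. Both papers deal with scalar entries and need average degree $\gg\log^2 n$. Chen, Cheng and Fan~\cite{CCF} reach the right logarithmic factor for asymmetric noise with independent scalar entries. These results do not cover the present model, where the noise is symmetric, the entries of a block are dependent, and the block size is arbitrary. Encoding a walk by its new and repeated steps is classical~\cite{FK}.

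Our contributions are as follows. (1) We show that a very crude encoding already gives the required rate for symmetric block matrices. The same estimate bounds the operator norm, so no result from random matrix theory is imported. (2) We analyze the rounding step using one zero block of the QR factorization, without perturbation theory for the factors. (3) In the nearly noiseless regime we prove the recovery guarantee and correct the eigenvector bound. A by-product is that the synchronization error is of second order in the noise level.

\subsection{Organization}

Sections~\ref{sec:prelim}--\ref{sec:alg} recall the linear algebra, the model and the algorithm. Section~\ref{sec:analysis} states the theorems and the three lemmas behind them, and Section~\ref{sec:discussion} concludes. The proofs are in Appendices~\ref{app:theorems} and~\ref{app:lemmas}. Appendix~\ref{app:clean} is needed only for the nearly noiseless regime.

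\subsection{Notations}

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. Matrices are divided into $d\times d$ blocks $X_{ij}$, and $X_{i\cdot}$ is the $i$-th block row. If $X$ has $n$ block rows, we put $\bn{X}:=\max_i\|X_{i\cdot}\|$. Directly from the definition,
\begin{equation}\label{eq:norms}
\bn{X}\le\|X\|\le\sqrt n\,\bn{X},\qquad
\bn{XY}\le\bn{X}\|Y\|,\qquad
\bn{YX}\le\Big(\max_i\sum_j\|Y_{ij}\|\Big)\bn{X}.
\end{equation}
The constants in $\lesssim$ and $\cO(\cdot)$ are absolute. In particular they do not depend on $d$.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Polar factor]
If $X=U\Sigma V^\top$ is a singular value decomposition of a square matrix, its \emph{polar factor} is the orthogonal matrix $\cP(X):=UV^\top$.
\end{definition}

For invertible $X$ the polar factor is unique, commutes with transposition, and is unchanged by positive scaling. Since $X-\cP(X)=U(\Sigma-I)V^\top$,
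\begin{equation}\label{eq:polar1}
\|X-\cP(X)\|=\max_l|\sigma_l(X)-1|=\max_{\|x\|=1}\big|\,\|Xx\|-1\,\big|.
\end{equation}
If $Y$ is orthogonal, the last expression is at most $\|X-Y\|$. The triangle inequality then gives the standard bound
\begin{equation}\label{eq:polar2}
\|\cP(X)-Y\|\le2\|X-Y\|\qquad\text{for every orthogonal }Y.
\end{equation}
We also use Weyl's inequality: the $l$-th largest eigenvalues of two symmetric matrices $X$ and $Y$ differ by at most $\|X-Y\|$.

\section{Problem setup}\label{sec:setup}

There are $n=2m$ nodes, divided into clusters $C_1,C_2$ of size $m$. Node $i$ has a label $\kappa(i)\in\{1,2\}$ and a transform $O_i\in\mathrm O(d)$. Let $0<p\le1$ and $0\le q\le1$. The observation $A\in\R^{nd\times nd}$ is symmetric, its diagonal blocks are zero, and its blocks $A_{ij}$ with $i<j$ are independent:
\begin{itemize}
\item if $\kappa(i)=\kappa(j)$, then $A_{ij}=O_iO_j^\top$ with probability $p$, and $A_{ij}=0$ otherwise;
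\item if $\kappa(i)\ne\kappa(j)$, then $A_{ij}$ is drawn uniformly from $\mathrm O(d)$ with probability $q$, and $A_{ij}=0$ otherwise.
\end{itemize}
Define $\Psi\in\R^{nd\times2d}$ by $\Psi_{ik}=O_i/\sqrt m$ if $k=\kappa(i)$ and $\Psi_{ik}=0$ otherwise. Then $\Psi^\top\Psi=I$ and $\bn{\Psi}=1/\sqrt m$. A uniform orthogonal matrix has mean zero, so with $\Delta:=A-\E A$ we have
\begin{equation}\label{eq:decomp}
A+pI=pm\,\Psi\Psi^\top+\Delta .
\end{equation}
The shift $pI$ accounts for the zero diagonal and does not affect eigenvectors. We have $\Delta_{ii}=0$, and for $i\ne j$ the mean of $\|\Delta_{ij}\|$ is $2p(1-p)$ inside a cluster and $q$ across clusters. Hence
\begin{equation}\label{eq:noise}
\E\Delta_{ij}=0,\qquad\|\Delta_{ij}\|\le1,\qquad\E\|\Delta_{ij}\|\le\frac{\mu}{n},
\qquad\text{where }\mu:=2n\big(p(1-p)+q\big).
\end{equation}

\section{Algorithm}\label{sec:alg}

For two clusters, and without its optional refinement, the algorithm of~\cite{FKZ} is the following. It extends the clustering method of~\cite{DMY}.
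\begin{enumerate}
\item Compute a matrix $\Phi\in\R^{nd\times2d}$ of orthonormal eigenvectors for the $2d$ largest eigenvalues of $A$.
\item Compute a blockwise CPQR $\Phi^\top(\Pi\otimes I_d)=Q\widetilde R$. Here $\Pi$ is a permutation of the nodes chosen by a pivoting rule, $Q\in\mathrm O(2d)$, and $\widetilde R$ is upper triangular. Undo the permutation to obtain $R:=Q^\top\Phi^\top$.
\item For each node $i$, output $\hat\kappa(i):=\argmax_{k}\|R_{ki}\|_{\mathrm F}$ and $\hat O_i:=\cP(R_{\hat\kappa(i)i})^\top$.
\end{enumerate}
Let $i_0$ be the first pivot, that is, the node which $\Pi$ places first. All we need from the second step is
\begin{equation}\label{eq:qr}
R^\top=\Phi Q,\qquad Q\in\mathrm O(2d),\qquad R_{2i_0}=0 .
\end{equation}

\section{Analysis}\label{sec:analysis}

\subsection{Main theorems}

The noise level is measured by
\[
\eta:=\frac{\sqrt{(p(1-p)+q)\log(nd)}}{p\sqrt n},\qquad\bar\eta:=\eta+\frac{\log n}{n}.
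\]

\begin{theorem}[Blockwise error bound]\label{thm:block}
There are absolute constants $c_0>0$ and $n_0$ such that the following holds for all $d\ge1$. If $n\ge n_0$ and $\eta\le c_0$, then with probability at least $1-2/n$,
\[
\max_{1\le i\le n}\|\Phi_{i\cdot}-\Psi_{i\cdot}O\|\lesssim\frac{\bar\eta}{\sqrt n},
\qquad\text{where }O=\cP(\Psi^\top\Phi).
\]
\end{theorem}

\begin{theorem}[Performance guarantee]\label{thm:recovery}
Under the same assumptions, the following holds with probability $1-\cO(n^{-1})$. Up to the names of the two clusters, $\hat\kappa(i)=\kappa(i)$ for all $i$, and there are $\bar O_1,\bar O_2\in\mathrm O(d)$ with
\[
\max_{1\le i\le n}\|\hat O_i-O_i\bar O_{\kappa(i)}\|\lesssim\eta .
\]
\end{theorem}

\begin{remark}[Comparison with~\cite{FKZ}]
Theorem~\ref{thm:recovery} is \cite[Theorem~5.2]{FKZ} as stated there. In \cite[Theorem~5.1]{FKZ} the bound is printed with $\eta$ in place of $\bar\eta$. Since $\eta^2\ge(1-p+q)\log n/n$, the two bounds agree up to a constant as soon as either $1-p$ or $q$ is $\Omega(\log n/n)$. The proof in~\cite{FKZ} assumes both conditions, through its Lemmas~A.5 and~A.6. Some restriction is necessary: Proposition~\ref{prop:counter} shows that the printed bound can fail when $\eta/(n^{-1}\log n)$ tends to zero, however slowly.
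\end{remark}

\subsection{The sketch of proof}

\paragraph{$\bullet$ Step 1: Bound the powers of $\Delta$.}
The obstacle to a blockwise bound is that $\Phi$ depends on $\Delta$. We avoid it by estimating only products of powers of $\Delta$ with deterministic matrices. A block row of such a product is a sum over walks, and its moments are easy to bound.

\begin{lemma}\label{lem:powers}
Let $L:=\lceil\log(nd)\rceil$ and $\rho:=13\sqrt{\mu L}+2\log n$. With probability at least $1-2/n$,
\[
\|\Delta\|\le3\rho\qquad\text{and}\qquad\bn{\Delta^k\Psi}\le(3\rho)^k/\sqrt m\quad\text{for all }k\ge1 .
\]
\end{lemma}

\paragraph{$\bullet$ Step 2: Bound $\|\Phi_{i\cdot}-\Psi_{i\cdot}O\|$.}
The remaining steps are deterministic. Iterating the eigenvector equation expresses $\Phi$ through the matrices of Step~1. The other random factors all stand on the right, where by~\eqref{eq:norms} only their operator norms matter.

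\begin{lemma}\label{lem:series}
Suppose that $aA+bI=\Psi\Psi^\top+W$ with $a>0$ and $b\in\R$, and that for some $\epsilon\le1/4$,
\[
\|W\|\le\epsilon\qquad\text{and}\qquad\bn{W^k\Psi}\le\epsilon^k/\sqrt m\quad\text{for all }k\ge1 .
\]
Then $\bn{\Phi-\Psi O}\le6\epsilon/\sqrt m$, where $O=\cP(\Psi^\top\Phi)$.
\end{lemma}

\paragraph{$\bullet$ Step 3: Analyze the rounding.}
The zero block in~\eqref{eq:qr} forces one off-diagonal block of $OQ$ to be small. Since $OQ$ is orthogonal, it is then nearly block diagonal, and this settles both clusters at once.

\begin{lemma}\label{lem:round}
Suppose that $\bn{\Phi-\Psi O}\le\delta/\sqrt m$ with $O\in\mathrm O(2d)$ and $\delta<1/4$. Then, up to the names of the clusters, $\hat\kappa=\kappa$, and there are $\bar O_1,\bar O_2\in\mathrm O(d)$ such that $\|\hat O_i-O_i\bar O_{\kappa(i)}\|\le4\delta$ for all $i$.
\end{lemma}

\section{Discussion and conclusion}\label{sec:discussion}

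The proof is short because the rate $\eta$ already contains the factor $\sqrt{\log(nd)}$. This factor pays for letting a repeated step of a walk choose freely among all earlier edges, so the shapes of the walks never have to be classified. Our bound on $\|\Delta\|$ is weaker than \cite[Lemma~A.5]{FKZ} by the same factor, at no cost to either theorem.

The argument also shows that the pivoting rule is irrelevant for two clusters, and that the uniform law on $\mathrm O(d)$ can be replaced by any mean-zero law on matrices of norm at most one. We have not treated more than two clusters, or the extension to additive noise in \cite[Appendix~C]{FKZ}.

\appendix

\section{Proof of the main theorems}\label{app:theorems}

Take $c_0=10^{-4}$, and take $n_0$ so large that $\log n/n\le10^{-4}$ for $n\ge n_0$. Since $L\le2\log(nd)$,
\[
\frac{\sqrt{\mu L}}{pn}\le2\eta,\qquad\text{and also}\qquad
\frac{\log n}{pn}=\frac{(1-p)\log n}{pn}+\frac{\log n}{n}\le\eta^2+\frac{\log n}{n}\le\bar\eta .
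\]
Thus $\epsilon:=3\rho/(pm)\le168\,\bar\eta\le1/25$. By~\eqref{eq:decomp} and Lemma~\ref{lem:powers}, with probability at least $1-2/n$ the matrix $W=\Delta/(pm)$ satisfies the hypotheses of Lemma~\ref{lem:series}. This proves Theorem~\ref{thm:block}.

On the same event, Lemma~\ref{lem:round} with $\delta=6\epsilon$ gives exact recovery and a synchronization error $\lesssim\bar\eta$. This proves Theorem~\ref{thm:recovery} whenever $\eta\gtrsim\log n/n$. For smaller $\eta$ it remains only to replace $\bar\eta$ by $\eta$ in the synchronization error, which is done in Appendix~\ref{app:second}. \qed

\section{Proof of the lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:powers}}

We claim that for every deterministic matrix $M$ with $n$ block rows and $\bn{M}\le1$,
\begin{equation}\label{eq:claim}
\Prob\big\{\bn{\Delta^kM}\le\rho^k\text{ for }k=1,\dots,L\big\}\ge1-1/n .
\end{equation}
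The lemma follows from two applications. The choice $M=\sqrt m\,\Psi$ handles $k\le L$. The choice $M=I$ gives $\|\Delta\|^L=\|\Delta^L\|\le\sqrt n\,\rho^L$, so $\|\Delta\|\le\sqrt e\,\rho$. For $k>L$ we then have $\bn{\Delta^k\Psi}\le(e\rho)^ke^{-k/2}\le(3\rho)^k/\sqrt n$.

\medskip\noindent\emph{Proof of~\eqref{eq:claim} when $\mu<2L$.}
Here the triangle inequality suffices. Let $D_i:=\sum_j\|\Delta_{ij}\|$. Since $e^x\le1+2x$ on $[0,1]$, independence and~\eqref{eq:noise} give $\E e^{D_i}\le e^{2\mu}$. As $\rho\ge2\mu+2\log n$, Markov's inequality gives $\Prob\{D_i>\rho\}\le n^{-2}$. Now take a union bound over $i$ and use the last inequality in~\eqref{eq:norms}.

\medskip\noindent\emph{Proof of~\eqref{eq:claim} when $\mu\ge2L$.}
Fix a node $i$ and a power $k\le L$. Put $r:=\lceil L/k\rceil$ and $s:=kr$, so that $L\le s\le2L\le\mu$. Write
\[
X:=(\Delta^kM)_{i\cdot}=\sum_wX_w,\qquad
X_w:=\Delta_{w_0w_1}\Delta_{w_1w_2}\cdots\Delta_{w_{k-1}w_k}M_{w_k\cdot},
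\]
where $w$ runs over the walks of length $k$ from $w_0=i$ in the complete graph on the nodes. Then
\[
\E\|X\|^{2r}\le\E\Tr\big[(XX^\top)^r\big]
=\sum_{w^1,\dots,w^{2r}}\E\Tr\big[X_{w^1}X_{w^2}^\top\cdots X_{w^{2r-1}}X_{w^{2r}}^\top\big].
\]
A tuple $(w^1,\dots,w^{2r})$ has $2s$ steps in all. If some undirected edge is used exactly once, the trace is linear in the block of that edge, and its expectation vanishes. So only tuples with $f\le s$ distinct edges contribute. The trace is at most $d$ times the product of the norms of its factors, and each norm is at most one. Keeping one factor for each distinct edge, we see from~\eqref{eq:noise} that such a tuple contributes at most $d(\mu/n)^f$.

To count the tuples, read the $2s$ steps in order, one walk after another. The starting point of each step is known from the earlier steps. A tuple with $f$ distinct edges is therefore determined by
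\begin{itemize}
\item which $f$ steps use a new edge: at most $\binom{2s}{f}$ choices;
\item the endpoint of each of these steps: at most $n^f$ choices;
\item which earlier edge each remaining step repeats: at most $s^{2s-f}$ choices.
\end{itemize}
Using $s\le\mu$ and $s\le 2L$, we obtain
\[
\E\|X\|^{2r}\le d\sum_{f\le s}\binom{2s}{f}\mu^fs^{2s-f}\le d\,(4\mu s)^s\le d\,(8\mu L)^s .
\]
By Markov's inequality, $\Prob\{\|X\|>\rho^k\}\le d\,(8\mu L/\rho^2)^s\le d\,(8/169)^s\le de^{-3L}$. A union bound over $i$ and $k$ gives a failure probability of at most $ndLe^{-3L}\le nde^{-2L}\le1/n$. \qed

\subsection{Proof of Lemma~\ref{lem:series}}

Put $H:=\Psi^\top\Phi$, so that $\|H\|\le1$ and $O=\cP(H)$. The columns of $\Phi$ are also the top eigenvectors of $\Psi\Psi^\top+W$. If $\Lambda$ is the diagonal matrix of the corresponding eigenvalues, then
\begin{equation}\label{eq:eigen}
\Phi\Lambda=\Psi H+W\Phi .
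\end{equation}
Weyl's inequality gives $\|\Lambda-I\|\le\epsilon$, so $\|\Lambda^{-1}\|\le4/3$ and
\begin{equation}\label{eq:l2}
\|\Phi-\Psi H\|=\|\Phi(I-\Lambda)+W\Phi\|\le2\epsilon .
\end{equation}
For a unit vector $x$, the number $\|Hx\|=\|\Psi Hx\|$ is thus within $2\epsilon$ of $\|\Phi x\|=1$. By~\eqref{eq:polar1} we get $\|H-O\|\le2\epsilon$, and hence $\|H\Lambda^{-1}-O\|\le\frac43\epsilon+2\epsilon=\frac{10}{3}\epsilon$.

Now multiply~\eqref{eq:eigen} by $\Lambda^{-1}$ on the right and iterate. Since $\|W\|\|\Lambda^{-1}\|\le1/3$,
\begin{equation}\label{eq:series}
\Phi=\sum_{k\ge0}W^k\Psi H\Lambda^{-k-1}.
\end{equation}
Subtracting $\Psi O$ from the term $k=0$ and using~\eqref{eq:norms}, we conclude that
\[
\sqrt m\,\bn{\Phi-\Psi O}\le\|H\Lambda^{-1}-O\|+\sum_{k\ge1}\epsilon^k(4/3)^{k+1}
\le\tfrac{10}{3}\epsilon+\tfrac83\epsilon=6\epsilon ,
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

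Name the clusters so that $\kappa(i_0)=1$. Exchanging the names swaps the block columns of $\Psi$ and the block rows of $O$, and leaves $\Psi O$ unchanged. Let $Z:=OQ\in\mathrm O(2d)$. Multiplying the hypothesis by $Q$ on the right and using~\eqref{eq:qr} gives
\begin{equation}\label{eq:RZ}
\|\sqrt m\,R_{ki}^\top-O_iZ_{\kappa(i)k}\|\le\delta\qquad\text{for all }i\text{ and }k=1,2 .
\end{equation}
Since $R_{2i_0}=0$, it follows that $\|Z_{12}\|\le\delta$. By orthogonality,
\[
Z_{11}Z_{11}^\top=I-Z_{12}Z_{12}^\top,\qquad
Z_{22}^\top Z_{22}=I-Z_{12}^\top Z_{12},\qquad
Z_{21}^\top Z_{21}=I-Z_{11}^\top Z_{11}.
\]
The first two identities place the singular values of $Z_{11}$ and $Z_{22}$ in $[\sqrt{1-\delta^2},1]$, and the third then bounds $Z_{21}$. With $\bar O_k:=\cP(Z_{kk})$, we obtain
\begin{equation}\label{eq:Z}
\|Z_{12}\|,\ \|Z_{21}\|\le\delta,\qquad\|Z_{kk}-\bar O_k\|\le\delta^2 .
\end{equation}
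Let $i\in C_k$, and let $l$ be the other label. By~\eqref{eq:RZ} and~\eqref{eq:Z},
\[
\|\sqrt m\,R_{ki}^\top-O_i\bar O_k\|\le2\delta<\tfrac12,\qquad\|\sqrt m\,R_{li}\|\le2\delta<\tfrac12 .
\]
So every singular value of $R_{ki}$ exceeds every singular value of $R_{li}$, and $\hat\kappa(i)=k$. Finally $\hat O_i=\cP(\sqrt m\,R_{ki}^\top)$, and~\eqref{eq:polar2} gives $\|\hat O_i-O_i\bar O_k\|\le4\delta$. \qed

\section{The nearly noiseless regime}\label{app:clean}

This appendix deals with $\eta<\log n/n$, which forces $1-p+q<\log n/n$.

\subsection{The synchronization error is of second order}\label{app:second}

To first order, the noise only rescales the block $R_{\kappa(i)i}$, and the polar factor ignores a rescaling.

\begin{lemma}\label{lem:second}
In Lemma~\ref{lem:series}, assume also that $\epsilon\le1/25$ and that $W_{ij}$ is a scalar multiple of $O_iO_j^\top$ whenever $\kappa(i)=\kappa(j)$. Then the conclusion of Lemma~\ref{lem:round} holds with $\|\hat O_i-O_i\bar O_{\kappa(i)}\|\lesssim\epsilon^2$.
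\end{lemma}

\begin{proof}
We keep the notation of Appendix~\ref{app:lemmas}, with $\delta=6\epsilon$. Let $G^{(t)}:=(I-\Psi\Psi^\top)W^t\Psi$, so that $\bn{G^{(t)}}\le2\epsilon^t/\sqrt m$. Applying $I-\Psi\Psi^\top$ to~\eqref{eq:series} gives
\[
\Phi=\Psi H+\sum_{t\ge1}G^{(t)}H\Lambda^{-t-1}.
\]
Since $I-H^\top H=(\Phi-\Psi H)^\top(\Phi-\Psi H)$, we get $\|H-O\|\le4\epsilon^2$ from~\eqref{eq:l2} and~\eqref{eq:polar1}. Also $\|H\Lambda^{-2}-O\|\lesssim\epsilon$. Therefore
\begin{equation}\label{eq:second}
\bn{\Phi-(\Psi+G^{(1)})O}\lesssim\epsilon^2/\sqrt m .
\end{equation}
Let $i\in C_k$, and let $l$ be the other label. By assumption, $(W\Psi)_{jk}$ is a scalar multiple of $O_j$ for each $j\in C_k$, so $(\Psi^\top W\Psi)_{kk}$ is a scalar matrix. Hence $\sqrt m\,G^{(1)}_{ik}=\alpha_iO_i$ for a scalar $\alpha_i$ with $|\alpha_i|\le2\epsilon$. Multiplying~\eqref{eq:second} by $Q$ and using~\eqref{eq:Z}, we obtain, with errors in operator norm,
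\[
\sqrt m\,R_{ki}^\top=(1+\alpha_i)O_iZ_{kk}+\sqrt m\,G^{(1)}_{il}Z_{lk}+\cO(\epsilon^2)
=(1+\alpha_i)O_i\bar O_k+\cO(\epsilon^2).
\]
Divide by $1+\alpha_i>1/2$ and apply~\eqref{eq:polar2}.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:recovery}]
Lemma~\ref{lem:second} applies to the matrix $W=\Delta/(pm)$ of Appendix~\ref{app:theorems}. So for all $\eta\le c_0$, the synchronization error is $\lesssim\bar\eta^2$ with probability at least $1-2/n$. This is $\lesssim\eta$ if $\eta\ge(\log n/n)^2$.

Suppose that $\eta<(\log n/n)^2$, and put $v:=1-p+q$. Then $v\le n\eta^2/\log n\le(\log n/n)^3$. Call a pair of nodes \emph{defective} if it is a missing edge inside a cluster or an edge between clusters. Pairs are defective independently, each with probability at most $v$. Let $N$ be the number of defective pairs, and take $W:=(A+I)/m-\Psi\Psi^\top$. The blocks of $W$ have norm at most $1/m$ at defective pairs and vanish elsewhere. If $N\le1$, Lemma~\ref{lem:second} therefore applies with $\epsilon=N/m$.

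If $v\le n^{-3}$, then $N=0$ with probability at least $1-1/n$, and the error is zero. Otherwise $\eta\ge n^{-2}$. In that case $\Prob\{N\ge2\}\le(n^2v)^2=\cO(n^{-1})$, and for $N\le1$ the error is $\lesssim n^{-2}\le\eta$.
\end{proof}

\subsection{The blockwise bound needs an additional term}

\begin{proposition}\label{prop:counter}
Let $\theta=\theta_n\to0$ with $\theta\log n\ge1$. Take $d=1$, all $O_i=1$, $p=1$ and $q=\theta^3\log n/m$, so that $\eta=\sqrt{2\theta^3}\,\log n/n$. With probability at least $n^{-o(1)}$, every $O\in\mathrm O(2)$ satisfies
\[
\bn{\Phi-\Psi O}\ge\frac{2}{5\sqrt\theta}\cdot\frac{\eta}{\sqrt n}.
\]
\end{proposition}

\begin{proof}
Let $t:=\lceil\theta\log n\rceil\le2\theta\log n$, and fix distinct $i,i'\in C_1$. Consider the event that $i'$ has no edge to $C_2$, while $i$ has exactly $t$ such edges, all with value $+1$. For large $n$ its probability is at least
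\[
\binom mt\Big(\frac q2\Big)^t(1-q)^{2m}\ge\Big(\frac{mq}{2t}\Big)^te^{-4mq}
\ge\Big(\frac{\theta^2}{4}\Big)^{2\theta\log n}n^{-4\theta^3}=n^{-o(1)} .
\]
On this event let $J$ be the set of neighbors of $i$ in $C_2$. We have $(A+I)\Phi=\Phi D$ for a diagonal matrix $D$ with $\|D\|\le2m$. Subtracting row $i'$ from row $i$ gives
\[
(\Phi_{i\cdot}-\Phi_{i'\cdot})D=\sum_{j\in J}\Phi_{j\cdot}.
\]
Put $\delta:=\sqrt m\,\bn{\Phi-\Psi O}$. The rows of $\sqrt m\,\Psi O$ are unit vectors and are constant on each cluster, so taking norms yields $4m\delta\ge t(1-\delta)$. Hence $\delta\ge t/(5m)\ge2\theta\log n/(5n)$, which is the stated bound.
\end{proof}

\end{document}
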